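\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\e}{\mathbf e}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bc}{\beta_{\mathrm c}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\cL}{\mathcal L}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Sharp Limits of an EM Algorithm for Bayesian Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Liang and Ji proposed an EM algorithm for Bayesian variable selection that treats the regression coefficients as missing data. Their consistency theorem allows any initial model and $p=O(n^\alpha)$ covariates, $\alpha<1$. We determine how far such a guarantee can be extended if it is to cover all sparse initial models. We take a fixed slab variance, a spike variance $o(1/\log p)$, unit error variance and $p$ polynomial in $n$. Under the Beta prior of their theorem, for every standardized design and every response, all but $(1+o(1))n\log n$ variables can never be deleted from the model. No other Beta prior gives consistency for all signals of constant size once $p\gg n^{3/2}$. For Gaussian designs and signals of bounded norm with $p^{o(1)}$ nonzero coefficients, the first barrier is attained with its constant and the second up to a factor $\sqrt{\log n}$. In that setting the best tuning has the sharp signal threshold $\sqrt{2\Psi(p/n)\log p/n}$, where $\Psi(\delta)$ equals $1/(1-\delta)$, $4\delta$ or $\delta^3/(\delta-1)$ according as $\delta\le\frac12$, $\frac12\le\delta\le2$ or $\delta\ge2$. The ensemble version, with at most $n$ variables per replicate and a fixed frequency cutoff, also fails on Gaussian designs when $p\gg n^{3/2}$.
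\end{abstract}

\section{Introduction}

Suppose we observe
\begin{equation}\label{model}
\y=\X\beta^*+\e,\qquad \e\sim\mathsf N(0,I_n),
\end{equation}
where $\X$ is an $n\times p$ matrix with columns $\x_1,\dots,\x_p$. The goal is to find $S=\{j:\beta_j^*\ne0\}$, and the difficulty is governed by $\bmin=\min_{j\in S}|\beta_j^*|$. For a standard Gaussian design and a very sparse signal, the information-theoretic threshold for $\bmin$ is of order $\sqrt{\log p/n}$ \citep{FRG,NT}. With a single nonzero coefficient, the column most correlated with $\y$ is the right one as soon as $\bmin$ exceeds $\sqrt{2\log p/n}$ by a constant factor.

A common Bayesian treatment gives each coefficient a mixture of a narrow and a wide normal prior \citep{GM}. The resulting posterior can select $S$ consistently when $p$ is nearly exponential in $n$ \citep{NH}. Whether an algorithm finds $S$ is a separate question. \citet{YWJ} gave an example with a consistent posterior and a slowly mixing sampler, and \citet{RS} proved lower bounds on the autocorrelation of spike and slab Gibbs samplers in high dimensions. Among deterministic methods, \citet{RG} introduced an EM algorithm in which the model is the missing data. \citet{HWL} proved that a variational algorithm started at the full model can be consistent for exponentially large $p$, under an identifiability condition.

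\citet{WLJ} reversed the roles in the EM algorithm, so that the coefficients are missing and each iteration returns a model.\footnote{A journal version is \citet{WOJL}. Our comparisons are with the statements of the arXiv version.} Their Theorem 3.1 gives selection consistency for $p=O(n^\alpha)$ with $\alpha<1$, under conditions on the smallest eigenvalue of $\X^T\X$ and on the signal. It places no condition on the initial model. For larger problems they proposed an ensemble version, BBEM. We know of no published lower bound for either algorithm.

Here we find the limits of a guarantee of this kind. We keep the fixed slab, the vanishing spike and the fixed error variance of their theorem, and we require success only from sparse initial models. The precise assumptions are in Section \ref{sec:limits}. There are three main results.
\begin{enumerate}
\item With the Beta prior assumed by \citet{WLJ}, the guarantee ends at $p=n\log n$. Beyond that point it fails on every standardized design, however strong the signal. Below it, it holds for Gaussian designs and very sparse signals of bounded norm with $\bmin\gg(\log n)^2/\sqrt n$.
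\item With an arbitrary Beta prior, it fails on every standardized design for some signal of constant size when $p\gg n^{3/2}$.
\item For Gaussian designs and very sparse signals of bounded norm, the threshold for $\bmin$ under the best tuning is exactly $\sqrt{\Psi(p/n)}$ times $\sqrt{2\log p/n}$, for an explicit function $\Psi$. The factor is $2$ at $p=n$ and is asymptotic to $p/n$ when $p\gg n$.
\end{enumerate}

Several ideas in the proofs have earlier sources. \citet{DLR} observed that EM is slow when most of the information is missing, and our first two results are discrete counterparts of that principle. On Gaussian designs the iteration turns out to resemble hard thresholding pursuit \citep{F}, and our convergence proof adapts the restricted isometry arguments used there. The effect of the step size on spurious fixed points of hard thresholding was studied by \citet{CT}. The variance calculation for ridge regression is standard \citep{DW}. \citet{WWM} analyzed one-step thresholded ridge regression, in a regime where exact recovery is impossible.

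Section \ref{sec:em} recalls the algorithm and proves a deterministic constraint on its moves. Section \ref{sec:limits} states the asymptotic results, Section \ref{sec:bb} treats BBEM, and Section \ref{sec:disc} discusses what remains open. The longer proofs are in the Appendix.

\section{The EM Algorithm}\label{sec:em}

\subsection{Prior Specification}

A model is a set $A\subset\{1,\dots,p\}$. Fix $0<v_0<v_1$, and let $D_A$ be diagonal with entries $v_1$ on $A$ and $v_0$ elsewhere. The prior is $\beta\mid A,\sigma^2\sim\mathsf N(0,\sigma^2D_A)$, with each variable included independently with probability $\theta$, and
\[
\theta\sim\mathsf{Beta}(a_0,b_0),\qquad \sigma^2\sim\mathsf{IG}(\nu/2,\nu\lambda/2),\qquad a_0,b_0>1.
\]
The value $\nu=\infty$ means that $\sigma^2$ is held at $\lambda$. Write
\[
\Sigma_A=I_n+\X D_A\X^T,\qquad Q_A=\y^T\Sigma_A^{-1}\y,\qquad \zeta=\frac{v_0}{v_1-v_0}.
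\]

\subsection{The Algorithm}

Given $(A,\theta,\sigma^2)$, the coefficient vector is normal with mean $m^A$ and covariance $\sigma^2V^A$, where
\[
V^A=(\X^T\X+D_A^{-1})^{-1},\qquad m^A=V^A\X^T\y=D_A\X^T\Sigma_A^{-1}\y .
\]
One iteration of \citet{WLJ} first replaces $A$ by
\begin{equation}\label{update}
A'=\Big\{j:\ \frac{(m_j^A)^2}{\sigma^2}+V^A_{jj}>v_0(1+\zeta)\,\ell(\theta)\Big\},\qquad
\ell(\theta)=\log\frac{v_1}{v_0}+2\log\frac{1-\theta}{\theta}.
\end{equation}
We call the left side of the inequality the \emph{score} of $j$. The iteration then replaces $\sigma^2$ and $\theta$ by
\[
\frac{\mathbb E\big[\|\y-\X\beta\|^2+\beta^TD_{A'}^{-1}\beta\big]+\nu\lambda}{n+p+\nu}
\qquad\text{and}\qquad \theta_{|A'|},\quad\text{where }\ \theta_i=\frac{i+a_0-1}{p+a_0+b_0-2}.
\]
The expectation is under the normal law above. Put $\ell_i=\ell(\theta_i)$ and $r_i=v_0(1+\zeta)\ell_i=\zeta v_1\ell_i$. Thus $r_i$ is the threshold used at a model of size $i$, and it decreases with $i$.

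Each update is a conditional maximization step \citep{MR}. Hence the iteration never decreases the log posterior density of $(A,\theta,\log\sigma^2)$,
\begin{align*}
\cL(A,\theta,\sigma^2)={}&-\frac{n+\nu}2\log\sigma^2-\frac{Q_A+\nu\lambda}{2\sigma^2}-\frac12\log\det\Sigma_A\\
&+(|A|+a_0-1)\log\theta+(p-|A|+b_0-1)\log(1-\theta).
\end{align*}
When $\nu=\infty$, the terms containing $\nu$ are dropped. For given $A$, the maximum is attained at $\theta_{|A|}$ and $\sigma_A^2=(Q_A+\nu\lambda)/(n+\nu)$, read as $\lambda$ when $\nu=\infty$.

The \emph{run from $A$} is the iteration started at $(A,\theta_{|A|},\sigma_A^2)$. When $\nu=\infty$, every run has this form after its first step. If $A'=A$ at the start, then $\theta$ and $\sigma^2$ do not move either, and we call $A$ a \emph{fixed point}. Monotonicity of $\cL$ gives the following rule:
\begin{equation}\label{ascent}
\text{if }\ \cL(A,\theta_{|S|},\sigma_S^2)>\cL(S,\theta_{|S|},\sigma_S^2),\ \text{ then the run from $A$ never visits $S$.}
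\end{equation}

\subsection{Which Variables Can Move}

The key object is
\[
H=I_p-(I_p+v_0\X^T\X)^{-1}=v_0\X^T\Sigma_\emptyset^{-1}\X .
\]
Its entry $H_{jj}$ is the fraction of the prior variance of $\beta_j$ that the data remove under the empty model. Clearly
\begin{equation}\label{trace}
0\preceq H\preceq I_p,\qquad \tr H\le n,\qquad H_{jj}\le v_0\|\x_j\|^2 .
\end{equation}
Let $P_A$ be the coordinate projection on $A$ and let $R=I_p-H$. Then $v_0(V^A)^{-1}=R^{-1}-(1+\zeta)^{-1}P_A$, and the Woodbury formula gives
\begin{equation}\label{woodbury}
V^A/v_0=R+R_{\cdot A}(\zeta I+H_{AA})^{-1}R_{A\cdot}\,.
\end{equation}

\begin{lem}\label{lem:move}
Let $\X$ and $\y$ be arbitrary, and consider one iteration from $(A,\theta,\sigma^2)$, with $\ell=\ell(\theta)$.
\begin{itemize}
\item[(a)] If $j\in A$, then $V_{jj}^A\ge \zeta v_1(1-H_{jj})/(\zeta+H_{jj})$. If $j$ is deleted, then $(1+\ell)H_{jj}\ge1-\zeta\ell$.
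\item[(b)] If $j\notin A$, then $V_{jj}^A\le v_0$. If $j$ is added, then $H_{jj}\|\y\|^2/\sigma^2>\ell-1$.
\end{itemize}
\end{lem}

\begin{proof}
If $j\in A$, then $V^A\succeq V^{\{j\}}$, and \eqref{woodbury} shows that $V^{\{j\}}_{jj}$ equals the stated bound. Deletion requires $V_{jj}^A\le\zeta v_1\ell$, which gives (a). If $j\notin A$, then $V_{jj}^A\le v_0$ because $V^A\preceq D_A$. By the Cauchy--Schwarz inequality,
\[
(m_j^A)^2\le v_0^2\,(\x_j^T\Sigma_A^{-1}\x_j)\,Q_A\le v_0H_{jj}\|\y\|^2 .
\]
Now \eqref{update} gives (b) when $\ell\ge0$, and the claim is trivial when $\ell<0$.
\end{proof}

When $p>n$, a typical $H_{jj}$ is at most about $n/p$. Deleting such a variable then needs $\ell\gtrsim p/n$, while adding it needs $\ell\lesssim n^2/p$ if $\|\y\|^2/\sigma^2\asymp n$. The first requirement leads to the barrier $n\log n$. The two requirements conflict at $p\asymp n^{3/2}$.

\section{Limits of Asymptotic Consistency}\label{sec:limits}

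The dimension, the signal and the hyper-parameters are deterministic and may depend on $n$. We draw on the following conditions.
\begin{itemize}
\item[(B1)] $n^{c}\le p\le n^{C}$ for some constants $c,C>0$; $v_1$ is fixed; and $v_0\log p\to0$.
\item[(B2)] $\nu=\infty$ and $\lambda=1$.
\item[(B3)] $\X$ has independent $\mathsf N(0,1)$ entries, independent of $\e$, and $\delta_n=p/n\to\delta\in[0,\infty]$.
\item[(B4)] $\|\beta^*\|_2=O(1)$ and $1\le|S|=p^{o(1)}$.
\end{itemize}
The theorem of \citet{WLJ} takes $v_1$ fixed and $v_0$ polynomially small, which (B1) allows. Their condition (A4) consists of (B2) and $a_0\asymp b_0\asymp p$. Conditions (B3) and (B4) are not needed for the two dimension barriers. We call a design \emph{standardized} if $\|\x_j\|^2\le2n$ for all $j$.

We say that the algorithm is \emph{consistent from sparse starts} if the following holds for every sequence $k_n=o(n/\log p)$. With probability tending to one, all runs from models with at most $k_n$ variables reach $S$ within $O(\log n)$ iterations and stay there. Below, $\epsilon\in(0,1)$ is fixed.

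\begin{thm}\label{thm:nlogn}
Assume (B1), (B2) and $a_0\asymp b_0\asymp p$.
\begin{itemize}
\item[(a)] For every standardized design there is a set $\mathcal D$ of at most $(1+o(1))n\log n$ variables such that, whatever $\y$ is, no run ever deletes a variable outside $\mathcal D$. The same holds for $a_0=b_0=1.1$ and any $\nu,\lambda$, with $n\log(np^2)$ in place of $n\log n$.
\item[(b)] Assume also (B3), (B4), $p\le(1-\epsilon)n\log n$ and $\bmin\gg(\log n)^2/\sqrt n$. Then the algorithm with $v_0=\log n/n$ is consistent from sparse starts.
\end{itemize}
\end{thm}

The run from $\{j\}$ never visits $S$ if $j\notin\mathcal D\cup S$. Such a $j$ exists when $p\ge(1+\epsilon)n\log n$ and $|S|=o(p)$, so the constant in $n\log n$ is exact. The values $a_0=b_0=1.1$ are those recommended by \citet{WLJ} for practice. Part (a) shows that with either prior their exponent $\alpha$ cannot exceed one. A Beta prior concentrated much closer to zero passes this barrier but meets a second one.

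\begin{thm}\label{thm:32}
Assume (B1), (B2) and $p/n^{3/2}\to\infty$, and fix $b\ne0$. For every standardized design and every choice of $a_0,b_0$, there are indices $j\ne k$ with the following property. If the only nonzero coefficient is $\beta_j^*=b$, then with probability tending to one at least one of the runs from $\emptyset$ and from $\{k\}$ never visits $S$.
\end{thm}

For Gaussian designs we can locate the boundary exactly. Define
\begin{equation}\label{psi}
\Psi(\delta)=\min_{0<h\le\min(1,1/\delta)}\frac1{h^2(1-\delta h^2)}=
\begin{cases}
1/(1-\delta),&\delta\le1/2,\\
4\delta,&1/2\le\delta\le2,\\
\delta^3/(\delta-1),&\delta\ge2,
\end{cases}
\end{equation}
and
\[
\bc=\sqrt{\frac{2\,\Psi(p/n)\log p}{n}} .
\]
The minimum in \eqref{psi} is attained at $h_*(\delta)=\min\{1,(2\delta)^{-1/2},1/\delta\}$.

\begin{thm}\label{thm:sharp}
Assume (B1)--(B4).
\begin{itemize}
\item[(a)] There are $v_0,a_0,b_0$, depending only on $n,p,v_1,\epsilon$, for which the algorithm is consistent from sparse starts whenever $\bmin\ge(1+\epsilon)\bc$. If $\delta<1$, the conclusion holds simultaneously for all $2^p$ initial models.
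\item[(b)] Suppose the only nonzero coefficient is $\beta_1^*=b$, with $0<b\le(1-\epsilon)\bc$. For every choice of $v_0,a_0,b_0$, with probability tending to one there is a model with at most two variables whose run never visits $S$. If $pv_0=o(n)$, this holds without (B2), for arbitrary $\nu$ and $\lambda$.
\end{itemize}
\end{thm}

\begin{proof}[Proofs of Theorems \ref{thm:nlogn}--\ref{thm:sharp}]
They are given in the Appendix.
\end{proof}

The form of \eqref{psi} has a simple explanation. Let $h=\tr H/p$. The estimate of an excluded coefficient is shrunk by the factor $h$, while that of an included one is hardly shrunk. The unshrunk estimates have noise variance about $1/\{n(1-\delta h^2)\}$. So the shrunk signal $h\bmin$ must exceed the largest unshrunk noise. The three pieces of $\Psi$ correspond to the three optimal limits: least squares ($h_*=1$), a proper ridge estimator, and minimum-norm interpolation ($h_*=n/p$).

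For one coefficient of fixed size $b$, Theorem \ref{thm:sharp} places the boundary at
\[
p\sim\frac{b\,n^{3/2}}{\sqrt{3\log n}} .
\]
Hence the exponent in Theorem \ref{thm:32} is optimal. Finally, the restriction to sparse starts cannot be dropped when $\delta>1$.

\begin{prop}\label{prop:dense}
Assume (B1)--(B4), $\delta>1$ and $(n/p)\|\beta^*\|_\infty\to0$. For every choice of $v_0,a_0,b_0$, with probability tending to one the empty model or the full model is a fixed point.
\end{prop}

\section{The BBEM Algorithm}\label{sec:bb}

Each replicate of BBEM draws $L$ variables with weights $|\x_j^T\y|/\|\x_j\|^2$ and runs a reweighted EM algorithm on them. We take the draws to be successive and without replacement. The output is the fraction $\phi_j$ of replicates that select $j$, compared with a fixed cutoff. \citet{WLJ} advise $L\le n$, which removes the difficulty in Lemma \ref{lem:move}. The sampling step, however, has the same critical exponent.

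\begin{prop}\label{prop:bb}
Assume (B3), $\log p=o(n)$, $p\to\infty$, $|S|=o(p)$ and $L\le p/4$. With probability tending to one,
\[
\max_j\ \mathbb E(\phi_j\mid\X,\y)\le 32L\sqrt n/p ,
\]
whatever the signal, the hyper-parameters and the number of replicates.
\end{prop}

\begin{proof}
With probability tending to one, $n/4\le\|\x_j\|^2\le2n$ for all $j$, so every weight is at most $2\|\y\|/\sqrt n$. The variables $\x_l^T\y/\|\y\|$, $l\notin S$, are independent standard normals. So, with probability tending to one, at least $p/2$ of them exceed $1/2$ in absolute value, and each of these columns has weight at least $\|\y\|/(4n)$. At every draw the remaining weight is therefore at least $p\|\y\|/(16n)$. A given variable is picked with probability at most $32\sqrt n/p$ per draw, and it cannot be selected unless it is picked.
\end{proof}

Thus, if $L\le n$ and $p\gg n^{3/2}$, any given relevant variable falls below any fixed positive cutoff with probability tending to one.

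\section{Further Discussion}\label{sec:disc}

The obstruction found here belongs to the algorithm. The posterior can be consistent in far higher dimensions, but an E step with missing $\beta$ mostly returns the variance that the current model has just assigned. Under the conditions of Theorem \ref{thm:sharp}, this costs nothing to first order when $p=o(n)$. It costs a factor $p/n$ in signal strength when $p\gg n$.

Our lower bounds apply to guarantees that cover all small initial models. They leave room for one well-chosen initial model, although Lemma \ref{lem:move}(b) limits that as well. In the setting of Theorem \ref{thm:nlogn} we have $\ell_p\to\infty$, so by \eqref{trace} only $o(n\|\y\|^2)$ variables can ever be added. We have not treated data-dependent hyper-parameters, a slab variance that shrinks with $n$, or a BBEM cutoff that tends to zero. The sharp constant for $|S|$ of polynomial order is also open.

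\appendix
\section{Appendix: Proofs}

We write $\beta$ for $\beta^*$ and $\|\cdot\|$ for the Euclidean or operator norm. The abbreviation w.h.p.\ means with probability tending to one. We pass to subsequences whenever convenient.

\subsection{Proofs of Theorem \ref{thm:nlogn}(a) and Theorem \ref{thm:32}}

\begin{proof}[Proof of Theorem \ref{thm:nlogn}(a)]
Every iteration uses $\ell\le\ell_0=\log(1/v_0)+K+O(1)$, where $K=0$ for the first prior and $K=2\log p$ for the second. By (B1), $\zeta\ell_0\to0$. By Lemma \ref{lem:move}(a), only members of
\[
\mathcal D=\{j:(1+\ell_0)H_{jj}\ge1-\zeta\ell_0\}
\]
can be deleted, and $|\mathcal D|\le n(1+\ell_0)/(1-\zeta\ell_0)$ by \eqref{trace}. If $\mathcal D$ is not empty, then \eqref{trace} also gives $2nv_0(1+\ell_0)\ge1/2$. Hence $\ell_0\le\log n+K+\log(1+\ell_0)+O(1)$, that is, $1+\ell_0\le(1+o(1))(\log n+K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:32}]
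By \eqref{trace} there are $j\ne k$ with $H_{jj},H_{kk}\le2n/p$. One of three cases holds.

Suppose $\zeta\ell_1\ge1/2$, so that $r_0\ge r_1\ge v_1/2$. The vector $m^\emptyset$ is normal with mean $H\beta$ and covariance $v_0H(I-H)\preceq v_0I$. Also $\|H\beta\|^2\le b^2H_{jj}\to0$. Every score at the empty model is therefore $o(1)+O_P(v_0\log p)=o_P(1)$, and the empty model is w.h.p.\ a fixed point.

Suppose $\zeta\ell_1<1/2$ and $\ell_1\le\sqrt n$. Models containing $k$ use $\ell\le\ell_1$, and $(1+\sqrt n)H_{kk}\to0$. By Lemma \ref{lem:move}(a), the run from $\{k\}$ never deletes $k$.

Suppose $\ell_1>\sqrt n$. For $i\le p-1$, the odds $(i+a_0-1)/(p-i+b_0-1)$ are at most $p^2$ times their value at $i=1$. So models not containing $j$ use $\ell\ge\sqrt n-4\log p$. Since $H_{jj}\|\y\|^2=O_P(n^2/p)=o_P(\sqrt n)$, Lemma \ref{lem:move}(b) shows that w.h.p.\ the run from $\emptyset$ never adds $j$.
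\end{proof}

\subsection{Estimates for Gaussian designs}

Assume (B1), (B3) and (B4) from now on. Define
\[
h=\frac{\tr H}p,\qquad E=\frac Hh-I_p,\qquad \kappa=\frac h{h+\zeta},\qquad z=\frac{v_0R\X^T\e}h .
\]
Given $\X$, the vector $z$ is centered normal with covariance $\Gamma=v_0H(I-H)/h^2$. Put
\[
\tau^2=\frac np\tr\Gamma,\qquad U=\tau\sqrt{\frac{2\log p}n},\qquad \eta_k=\max_{|J|\le k}\|E_{JJ}\| .
\]
Let $\omega_i$ be the nonzero eigenvalues of $\X^T\X$ and let $f(\omega)=v_0\omega/(1+v_0\omega)$. The nonzero eigenvalues of $H$ and $h^2\Gamma$ are $f(\omega_i)$ and $f(\omega_i)^2/\omega_i$. Note that $f$ is increasing and $f(\omega)/\omega$ is decreasing.

We use two classical facts. First, all $\sqrt{\omega_i}$ lie within $(1+o_P(1))\sqrt{n\wedge p}$ of $\sqrt{n\vee p}$ \citep{DS}. Second, for $0<\delta<\infty$ the spectral distribution of $\X^T\X/n$ converges in probability to the law $F_\delta$ of \citet{MP}. For $a>0$, the integral $h_a=\int ax/(1+ax)\,dF_\delta(x)$ is the root in $(0,1\wedge\delta^{-1})$ of $a(1-h_a)(1-\delta h_a)=h_a$.

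\begin{itemize}
\item[(R1)] \emph{Let $\bar h\in(0,1\wedge\delta_n^{-1})$ solve $nv_0(1-\bar h)(1-\delta_n\bar h)=\bar h$. Then}
\[
h/\bar h=1+o_P(1),\qquad \tau^{-2}=1-\delta_n\bar h^2+o_P(1).
\]
If $\delta\in\{0,\infty\}$, all $\omega_i$ equal $(1+o_P(1))(n\vee p)$. Then both $h$ and $\bar h$ are asymptotic to $f(n\vee p)(n\wedge p)/p$, while $\tau\to1$ and $\delta_n\bar h^2\to0$.

Otherwise assume $nv_0\to a\in[0,\infty]$. If $a=0$, then $f(\omega_i)\sim v_0\omega_i$ uniformly, so $h\sim nv_0\sim\bar h$ and $\tau\to1$. If $0<a<\infty$, then $h\to h_a$, and differentiating the equation for $h_a$ gives
\[
h^2\tau^2\to\int\frac{a^2x}{(1+ax)^2}\,dF_\delta(x)=a^2\frac{dh_a}{da}=\frac{h_a^2}{1-\delta h_a^2}.
\]
For $a=\infty$, note that $h$ and $h^2\tau^2$ increase with $v_0$ and that $h\le1\wedge\delta_n^{-1}$. Compare with $v_0=a'/n$ and let $a'\to\infty$. This gives $h\to1\wedge\delta^{-1}$ and, if $\delta=1$, also $\tau\to\infty$, as required. If $\delta\ne1$, the $\omega_i$ are of order $n$. Then each $f(\omega_i)$ changes only by a factor $1+O_P(1/a')$ in the comparison, and the claim for $\tau$ follows.

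\item[(R2)] \emph{We have $\tau\ge1-o_P(1)$, $\tau^2=O_P(1)+o_P(nv_0)$, $U=o_P(1)$, and}
\begin{equation}\label{key}
1/\bar h\le1+\delta_n+1/(nv_0),\qquad h\bc\le(1+o_P(1))\,U .
\end{equation}
By (R1), $\tau\ge1-o_P(1)$, and $\tau=O_P(1)$ unless $\delta=1$ and $nv_0\to\infty$. In that case $h\to1$ and $\tau^2\le nv_0(1-h)/h^2=o_P(nv_0)$. So $U\to0$ by (B1). The first inequality in \eqref{key} follows from $\bar h/(nv_0)\ge1-\bar h-\delta_n\bar h$. For the second, (R1) gives
\[
h^2\bc^2/U^2=(1+o_P(1))\,\Psi(\delta_n)\,\bar h^2\big(1-\delta_n\bar h^2+o_P(1)\big),
\]
and we use \eqref{psi} together with $\Psi(\delta_n)\bar h^2\le\Psi(\delta_n)(1\wedge\delta_n^{-2})\le4$.

\item[(R3)] \emph{We have $\|H\|=O_P(h(1\vee\delta_n))$ and $\eta_2=O_P(\sqrt{\log p/n})$. If $\delta<\infty$ and $k=o(n)$, then $\eta_k=o_P(1)$. If $\delta=\infty$ and $k=o(n/\log p)$, then $\eta_k^2=O_P(k\log p/n)$.}

Since $f(\omega)/\omega$ decreases, $\|H\|/h\le p\max_i\omega_i/\sum_i\omega_i=O_P(1\vee\delta_n)$. Next,
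\begin{equation}\label{Enorm}
\|E\|=O_P(\sqrt{\delta_n}+\delta_n),\qquad\|E\|_F^2=O_P(p^2/n).
\end{equation}
For $\delta>0$, this follows from the bound on $\|H\|$ and $\|E\|_F^2\le\tr H^2/h^2\le p\|H\|/h$. For $\delta=0$, it follows from $\max\omega_i/\min\omega_i=1+O_P(\sqrt{\delta_n})$.

Now let $M$ be a random symmetric $p\times p$ matrix with trace zero and an orthogonally invariant law. Condition on its eigenvalues. For a fixed unit vector $x$, the form $x^TMx$ is distributed as $g^TMg/\|g\|^2$, with $g$ an independent standard normal vector. By Bernstein's inequality and $\mathbb P(\|g\|^2<p/2)\le e^{-p/16}$, for $T\le p/16$ it exceeds $C(\|M\|_F\sqrt T+\|M\|T)/p$ in absolute value with probability at most $3e^{-T}$. Take a $1/4$-net with at most $9^k$ points on each $k$-dimensional coordinate sphere \citep[Chapter 4]{V}. A union bound gives, for $k=o(p)$ and $T=k\log(ep/k)$,
\begin{equation}\label{net}
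\max_{|J|\le k}\|M_{JJ}\|=O_P\big((\|M\|_F\sqrt T+\|M\|T)/p\big).
\end{equation}
With \eqref{Enorm}, this yields $\eta_k=O_P(\sqrt{T/n})$ whenever $T=o(n\wedge p)$. That covers every claim except $\eta_k=o_P(1)$ for $\delta=0$, where $\|E\|=o_P(1)$ suffices.

\item[(R4)] \emph{We have $\|z\|_\infty\le(1+o_P(1))U$ and $\|z_S\|_\infty=o_P(U)$. If $J$ depends only on $\X$ and w.h.p.\ $|J|\ge p/\log p$, then $\max_{j\in J}|z_j|\ge(1-o_P(1))U$.}

We first check that $\|\Gamma\|\log p=o_P(\tr\Gamma)$. If $\delta\ne1$, the $n\wedge p$ nonzero eigenvalues of $\Gamma$ are within a bounded factor of each other. If $\delta=1$, then $\|\Gamma\|\le v_0\|H\|/h^2=O_P(v_0+1/n)$ by (R2) and (R3), while $\tr\Gamma=\delta_n\tau^2\ge1-o_P(1)$. So the check succeeds by (B1).

Apply \eqref{net} with $k=2$ to $M=\Gamma-(\tau^2/n)I$, for which $\|M\|\le\|\Gamma\|$ and $\|M\|_F^2\le\|\Gamma\|\tr\Gamma$. Given $\X$, the $z_j$ then have variances $(1+o_P(1))\tau^2/n$ and correlations $o_P(1)$, uniformly. The upper bounds follow from the Gaussian tail bound and $\log|S|=o(\log p)$. The lower bound follows from the Sudakov--Fernique comparison with independent normals and Gaussian concentration of the maximum \citep[Chapters 5 and 7]{V}.

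\item[(R5)] \emph{For every model $A$ there is a vector $u^A$ such that}
\begin{equation}\label{u}
u^A=\beta+z+E(\beta-\kappa P_Au^A),\qquad
m_j^A=\begin{cases}h\,u_j^A,&j\notin A,\\(1+\zeta)\kappa\,u_j^A,&j\in A.\end{cases}
\end{equation}
\emph{Here $h\le(1+\zeta)\kappa\le1$. If $A\supset S$ and $|A|\eta_2\le1/2$, then}
\begin{equation}\label{uerr}
\|u^A-\beta-z\|_\infty\le2\eta_2\big((1-\kappa)\|\beta\|_1+|A|\,\|z\|_\infty\big).
\end{equation}
Put $w=P_Am^A/(1+\zeta)$ and $u^A=\beta+z+E(\beta-w)$. The formula for $(V^A)^{-1}$ above \eqref{woodbury} gives
\[
m^A=v_0R\X^T\y+Rw=H\beta+hz+Rw=(1-h)w+hu^A .
\]
For $j\in A$, the left side is $(1+\zeta)w_j$, so $w_j=\kappa u_j^A$. This proves \eqref{u}. For \eqref{uerr}, write $\beta-\kappa P_Au^A=(1-\kappa)\beta-\kappa P_A(u^A-\beta)$ and use $\max_{j,l}|E_{jl}|\le\eta_2$.
\end{itemize}

\subsection{Proofs of Theorem \ref{thm:sharp}(a) and Theorem \ref{thm:nlogn}(b)}

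\begin{lem}\label{lem:conv}
Assume (B1)--(B4) and $|S|v_0/\bar h\to0$. Suppose there are deterministic $t,r>0$ and a constant $c\in(0,1/4)$ such that $r_i/r\to1$ uniformly in $i$ and, w.h.p.,
\[
U\le(1-2c)t,\qquad t^2+v_0+v_0/h\le(1-c)r,\qquad \sqrt r\le(1-3c)h\bmin .
\]
Then the algorithm is consistent from sparse starts. If $\delta<1$, the conclusion holds for all initial models.
\end{lem}

\begin{proof}
The hypotheses and (R2) imply $\log p/n\le t^2\le\bmin^2$ for large $n$. Let $k=\lceil n/\sqrt{\log p}\,\rceil$ if $\delta<\infty$, and $k=\max(k_n,|S|)$ if $\delta=\infty$. Put $\eta=\eta_{4k}$. Then
\begin{equation}\label{small}
\eta=o_P(1),\qquad h^2\eta^2/(kt^2)=o_P(1).
\end{equation}
The first claim is in (R3). For the second, $kt^2\to\infty$ if $\delta<\infty$. If $\delta=\infty$, then $\eta^2/(kt^2)=O_P(1)$ and $h\le n/p\to0$.

Give variable $j$ the weight $W_j=|\beta_j|$ if $j\in S$ and $W_j=t$ otherwise. Define
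\[
\Phi(A)=\sum_{j\in A\triangle S}W_j^2 .
\]
Since $(1-\kappa)\|\beta\|_1\le\zeta\|\beta\|_1/h=o_P(1)$ and $|S|\eta_2=o_P(1)$, (R4) and \eqref{uerr} give, w.h.p.,
\begin{equation}\label{oracle}
|u_j^S|\le(1-c)t\quad(j\notin S),\qquad |u_j^S-\beta_j|\le c|\beta_j|\quad(j\in S).
\end{equation}
The following estimates hold on a single event of probability tending to one, for all $A$ with $|A\cup S|\le3k$.

By \eqref{woodbury}, $V_{jj}^A\le v_0+v_0/\{h(1-\eta)\}\le r_{|A|}-t^2$. So an irrelevant variable in $A'$ has $|m_j^A|>t$. By \eqref{u} it has $|u_j^A|>t$, and even $|u_j^A|>t/h$ if $j\notin A$. A relevant variable outside $A'$ has $h|u_j^A|\le\sqrt{r_{|A|}}$, hence $|u_j^A|\le(1-2c)|\beta_j|$. With $\Delta=u^A-u^S$, \eqref{oracle} gives
\begin{equation}\label{wrong}
|\Delta_j|\ge cW_j\quad(j\in A'\triangle S),\qquad |\Delta_j|\ge ct/h\quad(j\in A'\setminus(A\cup S)).
\end{equation}
On the other hand, \eqref{u} gives $\Delta=\kappa Ed$, where
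\[
d=P_{S\setminus A}u^S-P_{A\setminus S}u^S-P_A\Delta
\]
is supported on $A\cup S$. By \eqref{oracle}, $\|d\|\le2\sqrt{\Phi(A)}+\eta\|d\|$, so $\|d\|\le4\sqrt{\Phi(A)}$. Therefore
\begin{equation}\label{contr}
\|\Delta_J\|^2\le16\eta^2\Phi(A)\qquad\text{whenever }|J\cup A\cup S|\le4k .
\end{equation}

Let $A_0,A_1,\dots$ be a run with $|A_0|\le k$. Then $\Phi(A_0)\le\|\beta\|^2+kt^2$, and by \eqref{small} we may assume
\[
16\eta^2/c^2\le1/2,\qquad 16h^2\eta^2\Phi(A_0)/(ct)^2\le k/4 .
\]
We show by induction that $\Phi(A_s)\le2^{-s}\Phi(A_0)$ and that the step from $A_s$ adds at most $2^{-s}k/4$ irrelevant variables. The bounds for earlier steps give $|A_s\cup S|\le3k$. By \eqref{wrong} and \eqref{contr}, any set $J$ of at most $k$ newly added irrelevant variables has $|J|\le2^{-s}k/4$. So there are at most $2^{-s}k/4$ such variables in all. We may therefore take $J=A_{s+1}\triangle S$ in \eqref{contr}, and \eqref{wrong} gives $\Phi(A_{s+1})\le\Phi(A_s)/2$. This completes the induction.

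Every wrong model has $\Phi\ge t^2$, and $\Phi(A_0)/t^2=O(n)$. So the run reaches $S$ in $O(\log n)$ steps and stays there. No wrong model is repeated, so a rule that stops on repetition does not stop early.

If $\delta<1$, then uniformly over all $A$ we have $\|V^A\|\le1/\min\omega_i=O_P(1/n)$ and $\|m^A\|^2\le\|\y\|^2/\min\omega_i=O_P(1)$. Since $r\ge\log p/n$, one iteration leaves $O_P(n/\log p)$ variables, which is w.h.p.\ at most $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Let $c'=\epsilon/6$, and choose $v_0$ so that $\bar h=(1-c')h_*(\delta_n)$. Then
\[
v_0/\bar h=\{n(1-\bar h)(1-\delta_n\bar h)\}^{-1}\le1/(c'^2n),
\]
and in particular $v_0\log p\to0$. Put $\bar U^2=2\log p/\{n(1-\delta_n\bar h^2)\}$. Since $\delta_n\bar h^2\le1/2$, (R1) gives $U/\bar U\to1$. By \eqref{psi}, $\bar h\bc\ge(1-c')\bar U$, so $\bar h\bmin\ge(1+4c')\bar U$. Hence $t=(1+c')\bar U$ and $r=(1+2c')^2\bar U^2$ satisfy the three inequalities of Lemma \ref{lem:conv} for a small constant $c$.

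Finally choose $a_0,b_0\ge p+1$ with
\[
\log\frac{v_1}{v_0}+2\log\frac{b_0-1}{a_0-1}=\frac r{v_0(1+\zeta)} .
\]
The right side tends to infinity, and each $\ell_i$ differs from it by at most $2\log2$. So $r_i/r\to1$ uniformly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nlogn}(b)]
Here $\ell_i\sim\log n$ uniformly. Take $r=(\log n)^2/n$ and $t^2=\epsilon r/2$. By (R2), $\tau^2=o_P(\log n)$, so $U=o_P(t)$. By \eqref{key}, $v_0+v_0/h\le(1-\epsilon+o_P(1))r$ and $\sqrt r/h=O_P((\log n)^2/\sqrt n)$. Lemma \ref{lem:conv} applies.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:sharp}(b) and Proposition \ref{prop:dense}}

For $k\notin A$, put $H^A_k=v_0\x_k^T\Sigma_A^{-1}\x_k$. Adding $k$ to $A$ adds $(v_0/\zeta)\x_k\x_k^T$ to $\Sigma_A$. The rank-one update formulas give
\begin{align}
Q_A-Q_{A\cup\{k\}}&=\frac{(m_k^A)^2}{v_0(\zeta+H_k^A)},\label{dQ}\\
2\cL(A\cup\{k\},\theta,\sigma^2)-2\cL(A,\theta,\sigma^2)&=\frac{(m_k^A)^2}{\sigma^2v_0(\zeta+H_k^A)}+\log\frac{1+\zeta}{\zeta+H_k^A}-\ell(\theta).\label{dL}
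\end{align}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Now $S=\{1\}$, and \eqref{key} gives
\begin{equation}\label{weak}
hb\le(1-\epsilon+o_P(1))\,U .
\end{equation}
By (R1) we may assume that $h\to h_\infty$ and $\kappa\to\kappa_\infty$ in probability, for constants in $[0,1]$. We distinguish three cases.

\medskip\noindent\emph{Case 1: $h_\infty=1$.}
Let $J=\{j\ge2:H_{jj}\le H_{11}\}$. The diagonal entries of $H$ are exchangeable, so w.h.p.\ $|J|\ge p/\log p$. We have $m^\emptyset=h(\beta+z+E\beta)$ and $\|E\beta\|_\infty\le\eta_2b=o_P(U)$. By (R4) and \eqref{weak}, w.h.p.\ some $k\in J$ has $|m_k^\emptyset|>|m_1^\emptyset|$. Then \eqref{dL} with $A=\emptyset$ shows that $\cL(\{k\},\theta,\sigma^2)>\cL(S,\theta,\sigma^2)$ for all $\theta$ and $\sigma^2$. By \eqref{ascent}, the run from $\{k\}$ never visits $S$.

\medskip\noindent\emph{Case 2: $\kappa_\infty<1$.}
If $pv_0=o(n)$, then $\zeta/h\to0$ by \eqref{key}, and this case does not occur. So (B2) holds and $\sigma^2=1$. Also $h=O_P(\zeta)\to0$. Put $c=v_1(1-\kappa_\infty)/2$. Since $H_{22}=(1+o_P(1))h$, Lemma \ref{lem:move}(a) gives $V^A_{22}\ge2c-o_P(1)$ for all $A\ni2$. If $r_1\le c$, then w.h.p.\ the run from $\{2\}$ never deletes variable $2$. If $r_1>c$, then $r_0>c$, while $\|m^\emptyset\|_\infty=O_P(h)$ and $V_{jj}^\emptyset\le v_0$. So the empty model is w.h.p.\ a fixed point.

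\medskip\noindent\emph{Case 3: $h_\infty<1$ and $\kappa_\infty=1$.}
Let $k$ maximize $|z_j|$ over $j\ge2$, and let $A_+=\{1,k\}$. By (R4), $|z_k|=(1+o_P(1))U$. By \eqref{u} and \eqref{uerr},
\begin{equation}\label{ucase}
\|u^A-\beta-z\|_\infty=o_P(U)\quad(A=S,A_+),\qquad \|u^\emptyset\|_\infty\le(1+o_P(1))\max(b,U).
\end{equation}
Substitute $R=(1-h)I-hE$ and $\zeta=o_P(h)$ in \eqref{woodbury}. Uniformly over $j$ and $|A|\le2$, we obtain
\begin{equation}\label{vcase}
V_{jj}^A=(1+o_P(1))\times\begin{cases}v_0(1-h),&j\notin A,\\ v_0(1-h)/h,&j\in A.\end{cases}
\end{equation}
Also $H_k^S=H_{kk}-H_{1k}^2/(\zeta+H_{11})=(1+o_P(1))h$. Put $c=\frac14\min(1-h_\infty,\epsilon)$ and
\[
N=\frac{h^2U^2}{\sigma_S^2}+v_0(1-h),\qquad M=\frac{h^2b^2}{\sigma_S^2}+v_0(1-h).
\]
We consider the three possible positions of the threshold $r_1$.

(i) Suppose $r_1\le(1+c)N$. At $A=S$, $\theta=\theta_1$ and $\sigma^2=\sigma_S^2$, the right side of \eqref{dL} multiplied by $v_0$ equals
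\[
(1+o_P(1))\Big(\frac{hU^2}{\sigma_S^2}+v_0\log\frac1h\Big)-\frac{r_1}{1+\zeta}.
\]
Both $1/h$ and $\log(1/h)/(1-h)$ are at least $1+(1-h)/2$. So the bracket is at least $(1+2c-o_P(1))N$, and the expression is w.h.p.\ positive. By \eqref{ascent}, the run from $A_+$ never visits $S$.

(ii) Suppose $r_1\ge(1+c)\max(M,N)$. We have $r_0\ge r_1$ and $\sigma_\emptyset^2\ge\sigma_S^2$. By \eqref{ucase} and \eqref{vcase}, every score at the empty model is at most $(1+o_P(1))\max(M,N)$. So the empty model is w.h.p.\ a fixed point.

(iii) Suppose $(1+c)N<r_1<(1+c)M$, which forces $b>U$. We show that $A_+$ is a fixed point. First we check that moving from $S$ to $A_+$ hardly changes the threshold or the variance.

For the threshold, $r_1>v_0(1-h)$ shows that $\ell_1$ is bounded away from zero. Directly from the definitions, $0\le\ell_1-\ell_2\le2/a_0+o(1)$ and $\ell_1\ge2\log\{(p-1)/a_0\}$. Treating $a_0\ge\sqrt p$ and $a_0<\sqrt p$ separately gives $r_2/r_1\to1$.

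For the variance there is nothing to prove if $\nu=\infty$. Otherwise consider $m^S_{S^c}=v_0\X_{S^c}^T\Sigma_S^{-1}\y$. Its squared norm is at most $v_0\|H\|Q_S$. Its direction is uniform, because multiplying $\X_{S^c}$ on the right by an orthogonal matrix leaves $\y$ and $\Sigma_S$ unchanged. Hence $(m_k^S)^2=O_P(v_0\|H\|Q_S\log p/p)$. By \eqref{dQ} and (R3),
\[
\frac{Q_S-Q_{A_+}}{Q_S}=O_P\Big(\frac{\|H\|\log p}{ph}\Big)=O_P\Big(\frac{\log p}{n\wedge p}\Big),
\]
so $\sigma_{A_+}^2/\sigma_S^2\to1$.

Now apply \eqref{u}, \eqref{ucase} and \eqref{vcase} at $A_+$. Each variable outside $A_+$ has score at most $(1+o_P(1))N$, which is below $r_2$. Variables $1$ and $k$ have scores at least
\[
(1-o_P(1))\Big(\frac{U^2}{\sigma_S^2}+\frac{v_0(1-h)}h\Big)\ge(1-o_P(1))\min\Big\{\frac1{(1-\epsilon)^2},\frac1h\Big\}M\ge(1+4c-o_P(1))M,
\]
where we used \eqref{weak}. This exceeds $r_2$. So $A_+$ is w.h.p.\ a fixed point, and the theorem follows.
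\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dense}]
Let $\Pi$ be the projection on the null space of $\X$. At the full model, $V\succeq v_1\Pi$. By \eqref{net} applied to $\Pi-(1-n/p)I$, we have $\min_j\Pi_{jj}=1-n/p+o_P(1)$. Put $c=v_1(1-1/\delta)/2$. If $r_p\le c$, the full model is w.h.p.\ a fixed point. Otherwise $r_0>c$. Since $h\le n/p$,
\[
\|m^\emptyset\|_\infty\le h\big(\|\beta\|_\infty+\|z\|_\infty+\eta_2\|\beta\|_1\big)=o_P(1),
\]
and $V^\emptyset_{jj}\le v_0\to0$. So the empty model is w.h.p.\ a fixed point.
\end{proof}

\end{document}
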